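# Scheduling Ten Chains on a Single Machine Is PSPACE-Complete

Claude

*Autonomous unpublished manuscript*

**Abstract**

The tasks of an airborne radar can be modelled as chains of identical operations on a single machine, with a V-shaped penalty on the distance between consecutive operations of a chain. There are few chains, but the known integer programming formulations grow with the time horizon.

We show that, when the data are written in binary, deciding whether a schedule of zero penalty exists is PSPACE-complete for ten chains with penalty weights 0 and 1. Hence, unless NP = PSPACE, no polynomial-time algorithm builds an exact mixed-integer formulation for ten chains, and lower bounds have no short certificates in general. With twenty chains, minimizing the penalty is PSPACE-hard even if all chains share the same fixed weights, provided that earliness is penalized. With twenty chains, the makespan problem with release dates and one minimum delay per chain is also PSPACE-complete.

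*Key words:* Scheduling, Computational complexity, High multiplicity, Integer programming

## 1. Radar scheduling with few tasks

A multifunction radar shares one antenna among a few tasks, each of which must be repeated at a roughly constant rate. Winter and Baptiste [14] modelled this as a single machine problem. Baptiste and Sadykov [1] gave three time indexed formulations of it, in order to obtain optimal schedules and lower bounds against which heuristics can be measured.

The real life instances of [1] have between 9 and 20 jobs. The main obstacle is the horizon: the time unit had to be coarsened by a factor of ten, and the instance with the longest horizon remained unsolved. One formulation of [1] already uses a single set of variables for all operations of a job. It is natural to ask whether this aggregation can go further, so that for a small number of jobs the variables no longer need to be indexed by time. We show that, under standard complexity assumptions, it cannot.

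### Formal definition of the problem

Job $i$ is a chain of $n(i)+1$ operations of length $p_i$, where $n(i)\ge 0$. They are processed in order, without interruption, within $[0,h]$. No two operations may overlap. Operation $j$ of job $i$ starts at an integer time $S_{ij}$, and $S_{i0}$ is given. Each job has an ideal distance $l_i$ and weights $\alpha_i,\beta_i\ge0$. The penalty of a schedule is

$$F(S)=\sum_i\sum_{j=1}^{n(i)}\delta_i(S_{ij}-S_{i,j-1}),\qquad \delta_i(x)=\max\{\alpha_i(l_i-x),\ \beta_i(x-l_i)\}.$$

An instance consists of $h$ and six numbers per job. The weights are rational, the other numbers are integers, and **all are written in binary**.

Deciding whether $F(S)$ can be kept below a given bound is in PSPACE. We scan the horizon and guess the operations. We store only the time, the penalty so far, and the number of started operations and last starting time of each job. Savitch's theorem [12] removes the guessing. For a fixed number of jobs, the same states give a dynamic program polynomial in $h$.

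### Complexity

When the number of jobs is part of the input, the problem is NP-hard, since it contains earliness-tardiness scheduling [1, 6]. The related pinwheel problem was recently proved PSPACE-complete by Fotakis et al. [5], again with an unbounded number of jobs.

The closest work on few chains is by Bodlaender and van der Wegen [2], who study the model of Wikum et al. [13] with minimum delays. For unit operations that are listed one by one, with delays in unary, they prove W[1]-hardness in the number of chains. They also give a polynomial algorithm for each fixed number of chains.

The present problem has a high multiplicity encoding [3]. Under such encodings, a fixed number of types can make a hard problem polynomial, as for bin packing [7]. Hard problems whose input is a fixed number of integers are known in number theory [10], in logic [11] and for counter systems [4]. We know of no earlier result of this kind for chains on one machine.

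We prove that ten jobs give PSPACE-completeness (Theorem 1). If all jobs must have the same fixed weights, with $\alpha>0$, then twenty jobs suffice (Theorem 2). The hard instances have very large processing times and distances. We make no claim about the particular instances of [1].

Two borrowed ideas are used. The simulation of a circuit by one sliding threshold test is similar to a construction of Joshi et al. [8]. Storing a number together with its complement is standard for counter systems.

### Structure of the paper

Section 2 encodes a computation as the orbit of one integer. Section 3 expresses this orbit by congruence conditions on four nondecreasing sequences. Section 4 realizes these conditions with ten jobs. Section 5 gives the consequences for formulations and bounds, and Section 6 treats identical weights. Section 7 concludes.

## 2. An arithmetic orbit problem

A *NOR network* has gates $1,\dots,m$. Each gate holds a bit and has one or two other gates as inputs. Updating a gate sets its bit to 1 if all its inputs hold 0, and to 0 otherwise. A *sweep* updates the gates in order.

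It is PSPACE-hard to decide whether a given positive number of sweeps, written in binary, turns one given state into another. To see this, take a deterministic polynomial-space machine whose configurations have $q$ bits and whose unique accepting configuration is its own successor. List in topological order the gates of a NOR circuit computing the bitwise complement of the successor. Then list $q$ gates that negate the outputs of this circuit and serve as its inputs. Each sweep performs one step of the machine. The machine accepts if and only if $2^q+1$ sweeps lead to the state produced by one sweep from the accepting configuration.

**Lemma 1.** *From an instance of this problem one can compute in polynomial time positive integers $M,B,\lambda,T,\xi$, integers $x_0,x^*\in[0,\xi]$, and an interval of integers $I\subseteq[1,M-1]$ with the following properties. Say that $x$ passes if $\lambda x \bmod M\in I$.*

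*(a) $M$ is divisible by 8, $B$ is odd, $\lambda$ is even, and $100T\xi\le M$.*

*(b) There is a sequence $x_0,x_1,\dots$ of passing integers in $[0,\xi]$ such that, for each $t$, exactly one of $Bx_t-1$, $Bx_t$, $Bx_t+1$ passes, and this one is congruent to $x_{t+1}$ modulo $M$.*

*(c) The answer to the instance is yes if and only if $x_T=x^*$.*

**Proof.** Put $\pi_k=2mk^2+k$ and $L=2\pi_m+2$. For $k\ne i$, the difference $\pi_k-\pi_i$ determines $k-i$ by its residue modulo $2m$, and then determines $k+i$. These differences are therefore distinct and nonzero modulo $L$.

Consider a ring of cells $b_j$, indexed modulo $L$. Cell $\pi_k$ holds the bit of gate $k$, and the other cells hold 0. Step $t\ge1$ visits cell $t$ and updates the gate there, if there is one. Let $T$ be $L$ times the number of sweeps.

Let $H$ be the least odd integer greater than $m$. Put $\theta_j=0$ at gate cells and $\theta_j=1$ elsewhere. Put $\mu_0=H$. For $0<j<L$, put $\mu_j=1$ if $j\equiv\pi_k-\pi_i$ for some input $i$ of some gate $k$, and $\mu_j=0$ otherwise. Define

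$$V_t=\theta_t+\sum_{j=0}^{L-1}\mu_jb_{t-j}.$$

At a gate cell, $V_t-Hb_t$ is the number of inputs holding 1. At any other cell it lies between 1 and $H$. In both cases, exactly one integer value of $b_t$ gives $1\le V_t\le H$, namely the value that the cell must hold after the step.

We now carry out this test by one multiplication. Set

$$\Delta=9H,\qquad B=(100(L+T)+1)\Delta^2,\qquad M=B^L-1,\qquad \xi=\frac{\Delta M}{B-1}.$$

Encode the ring after step $t$ by

$$x_t=\sum_{j=0}^{L-1}(\Delta\theta_{t-j}+b_{t-j})B^j. \tag{1}$$

Let $x^*$ be the code of the target state at time $T$. All digits lie in $[0,\Delta]$, so the codes lie in $[0,\xi]$ and (c) holds.

Multiplication by $B$ modulo $M$ rotates the digits. Thus $Bx_{t-1}-1$, $Bx_{t-1}$ and $Bx_{t-1}+1$ are congruent to three expressions of the form (1), in which the old value of $b_t$ is changed by $-1$, $0$ and $1$. The correct new value is among these.

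Put $\omega_0=2\mu_0/\Delta+2/\Delta^2$ and $\omega_j=2\mu_j/\Delta$ for $j>0$. Then $\sum_j\omega_j<1$, and each $B\omega_j$ is an even integer. Let

$$\lambda=\sum_{j=0}^{L-1}\omega_jB^{L-j}.$$

Since $B$ is odd and $L$ is even, (a) holds. Reducing exponents modulo $L$ gives $\lambda B^j\equiv\omega_jM+r_j \pmod M$ with $0\le r_j\le B^{L-1}$. Hence, if $x$ has the form (1) with $-1\le b_t\le 2$, then

$$\frac{\lambda x}{M}\equiv\frac{2V_t+\varepsilon}{\Delta}\pmod 1,\qquad |\varepsilon|\le\frac4\Delta+\frac{4\Delta^2L}{B}<1.$$

Here we used that the products $2\mu_j\theta_{t-j}$ are integers and vanish modulo 1.

Let $I$ consist of the integers in $[M/\Delta,\,(2H+1)M/\Delta]$. Since $-H\le V_t\le3H$ and $\Delta=9H$, the number $x$ passes if and only if $1\le V_t\le H$. The initial code passes as well, because cell 0 holds no gate. This proves (b). □

## 3. Four nondecreasing sequences

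A *congruence system* concerns vectors $c=(c_1,\dots,c_4)\in\mathbb Z^4$, and we put $c_0=0$. For each of the ten pairs $0\le u<v\le4$ it has one condition

$$(a_{uv}c_u+a_{vu}c_v+\gamma_{uv})\bmod M\ \le\ \rho_{uv}, \tag{2}$$

where $1\le a_{uv},a_{vu}\le M$, $0\le\gamma_{uv}<M$ and $0\le\rho_{uv}\le M-2$. It also has bounds $c^-\le c^+$ and positive integers $N$ and $w$. A vector is *admissible* if it satisfies (2) and $c^-\le c\le c^+$. Vectors are compared coordinatewise.

- A *strict path* is a nondecreasing sequence $c^-=c(0),\dots,c(N)=c^+$ of admissible vectors with $|c_u(k)-k|\le w$ for $u\in\{1,3\}$.
- A *loose path* is a nondecreasing sequence $c(0),\dots,c(N-1)$ of admissible vectors with $k-w\le c_u(k)\le k+w+1$ for $u\in\{1,3\}$.

**Lemma 2.** *From the data of Lemma 1 one can compute in polynomial time a congruence system that has a strict path if $x_T=x^*$, and has no loose path otherwise.*

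**Proof.** Put $W=M/2$, $N=WT$ and $w=W/2+\xi$. In this proof we centre the window for $c_3(k)$ at $k+W/2$ instead of $k$. Subtracting $W/2$ from $c_3$ restores the definition and changes only constants and bounds.

Take

$$c^-=(x_0,-x_0,x_0,-x_0),\qquad c^+=(N+x^*,\,N-x^*,\,N+x^*,\,N-x^*).$$

On the pairs $\{1,2\}$ and $\{3,4\}$ impose $c_1+c_2\equiv0$ and $c_3+c_4\equiv0\pmod M$. These conditions allow us to write

$$c=(W\sigma+x,\ W\sigma-x,\ W\tau+y,\ W\tau-y)$$

with integers $\sigma,\tau,x,y$. We regard $x$ and $y$ as two registers.

On the pair $\{0,3\}$ impose $\lambda c_3\bmod M\in I$. As $\lambda$ is even, this says that $y$ passes. The other pairs containing 0 get the trivial condition, with coefficients $M$ and $\gamma=\rho=0$.

On the four remaining pairs, require the following residues modulo $M$ to be at most $3M/4$. The right-hand sides use that $B$ is odd.

$$\begin{aligned}
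c_3-Bc_1+W+1&\equiv (y-Bx)+1+(\sigma+\tau+1)W,\\
c_4-Bc_2+W+1&\equiv (Bx-y)+1+(\sigma+\tau+1)W,
\end{aligned}\tag{3}$$

$$\begin{aligned}
c_1+c_4&\equiv (x-y)+(\sigma+\tau)W,\\
c_2+c_3&\equiv (y-x)+(\sigma+\tau)W.
\end{aligned}\tag{4}$$

If $|z|<M/4$, then $z\bmod M\le3M/4$ exactly when $z\ge0$, whereas $(z+W)\bmod M\le 3M/4$ always. Suppose that $x$, $y$ and some residue of $Bx$ have absolute value at most $M/20$. Then:

- if $\sigma+\tau$ is odd, (3) says that $y-Bx\equiv-1$, $0$ or $1$, and (4) holds automatically;
- if $\sigma+\tau$ is even, (4) says that $x=y$, and (3) holds automatically.

By Lemma 1, this size assumption holds whenever $x$ is a term $x_t$ and $|y|\le M/20$.

Suppose first that $x_T=x^*$. At index $k$ take $\sigma=\lfloor k/W+1/2\rfloor$, $\tau=\lceil k/W\rceil$, $x=x_\sigma$ and $y=x_\tau$. Since $\tau-\sigma\in\{0,1\}$, all conditions hold, and we obtain a strict path.

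Conversely, take a loose path, and extend it by $c(-1)=c^-$ and $c(N)=c^+$. Put $\eta=2\xi+2$. By Lemma 1(a),

$$\xi+T\eta\le5T\xi\le W/10.$$

Between consecutive indices, $c_1$ grows by at most $2w+2=W+\eta$. In total it grows by at least $WT-\xi$, which exceeds $(T-1)(W+\eta)$. Hence the pair $(c_1,c_2)$ changes at least $T$ times.

Each change increases $\sigma=(c_1+c_2)/M$, which runs from 0 to $T$. So there are exactly $T$ changes, and each increases $\sigma$ by one. In particular, $x$ is constant while $\sigma$ is constant. Denote its value by $x^{(\sigma)}$.

Each change increases $x$ by at most $\eta$, and $x$ goes from $x_0$ to $x^*$. Thus $|x|\le\xi+T\eta\le W/10$ throughout. The same argument applies to $(c_3,c_4)$ and gives values $y^{(\tau)}$ with $|y^{(\tau)}|\le W/10$.

Let $0\le t<T$. The windows now force $(\sigma,\tau)=(t,t+1)$ at $k=Wt+W/4$, and $(\sigma,\tau)=(t+1,t+1)$ at $k=Wt+3W/4$.

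Assume $x^{(t)}=x_t$. At the first of these indices, $y^{(t+1)}$ passes and is congruent to $Bx_t-1$, $Bx_t$ or $Bx_t+1$. By Lemma 1(b) and the bound on $|y|$, it equals $x_{t+1}$. At the second index, $x^{(t+1)}=y^{(t+1)}$. Induction gives $x_T=x^{(T)}=x^*$. □

## 4. Reduction to ten jobs

We call a job *rigid* if $\alpha_i=\beta_i=1$, and *flexible* if $\alpha_i=1$ and $\beta_i=0$. Write $S_{ij}=jl_i+X_i(j)$. We call $jl_i$ the *nominal time* of the operation and $X_i(j)$ its *offset*. A schedule has zero penalty exactly when rigid jobs have constant offsets and flexible jobs have nondecreasing offsets.

We use a classical criterion [9]. Let two jobs $u,v$ be repeated forever in both directions, with constant offsets, and let $g=\gcd(l_u,l_v)$. The differences between their starting times are the integers congruent to $X_u-X_v$ modulo $g$. So the jobs never overlap if and only if

$$(X_u-X_v-p_v)\bmod g\ \le\ g-p_u-p_v. \tag{5}$$

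Jobs $1,\dots,4$ will be flexible and will carry $c_1,\dots,c_4$. A rigid job 0 represents $c_0$. Four rigid *walls* confine the offset of job $u$ to a progression $r_u+K_u\mathbb Z$. The residues of $K_u$ then act as multipliers, and they turn (5) into (2). A rigid *clock* enforces the windows.

### 4.1. Choice of the numbers

Fix the system of Lemma 2. Let $C$ be the maximum of $N+w+1$ and all $|c_u^\pm|$. The following choices use a fixed number of arithmetic operations and applications of the Chinese remainder theorem. They can therefore be made in polynomial time.

*Moduli of the pairs.* Number the pairs $e=1,\dots,10$. Let $\Lambda'\ge100M$ be a common multiple of the numbers $M-1-\rho_e$, and put

$$\nu_e=\frac{2\Lambda'M}{M-1-\rho_e}+e.$$

These integers are distinct, because the first term is a multiple of $2M>10$. Let $Q\ge C$ be a common multiple of $2M$, of all coefficients $a_{uv}$, and of all nonzero differences $\nu_e-\nu_{e'}$. Set

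$$\Lambda=\Lambda'Q,\qquad g_e=\nu_eQ+1,\qquad D_e=\frac{g_e-1}{M},\qquad \Gamma=\prod_eg_e.$$

The $g_e$ are odd. They are pairwise coprime, since a common prime factor of two of them would divide $Q$. Moreover $D_e$ is even, $D_e\ge200Q$, and

$$(\rho_e+1)D_e\ \le\ g_e-2\Lambda\ \le\ (\rho_e+1)D_e+11Q. \tag{6}$$

*Progressions.* We choose $r_0,\dots,r_4\in[0,\Gamma)$ and $\kappa_1,\dots,\kappa_4>1$. For each pair $e=\{u,v\}$ with $u<v$ we require, modulo $g_e$,

$$r_u\equiv\Lambda+\gamma_eD_e+D_e/2,\qquad r_v\equiv0,\qquad \kappa_u\equiv a_{uv}D_e,\qquad \kappa_v\equiv-a_{vu}D_e.$$

The condition on $\kappa_u$ is omitted if $u=0$. We also require $\kappa_u\equiv1\pmod{g_e}$ for $u\notin e$. All prescribed residues of the $\kappa_u$ are units modulo $g_e$. We may therefore choose the $\kappa_u$ in turn, with the further condition $\kappa_u\equiv1\pmod{2\kappa_1\cdots\kappa_{u-1}}$. They are then odd and pairwise coprime.

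Let $K\ge100(\Gamma+C\max_u\kappa_u)$ be a common multiple of $\Gamma$ and of all nonzero differences $\kappa_u-\kappa_v$. Note that $K$ is even. Put

$$K_u=K+\kappa_u,\qquad Y=KC.$$

The $K_u$ are odd and coprime to $\Gamma$. They are also pairwise coprime: a prime dividing $K_u$ and $K_v$ would divide $\kappa_u-\kappa_v$, hence $K$, hence both $\kappa_u$ and $\kappa_v$. For $|c_u|\le C$ we have

$$|r_u+K_uc_u-Kc_u|\le K/100. \tag{7}$$

*Distances.* Let $A_0=\prod_{v\ne0}g_{0v}$, and let $A_u=K_u\prod_{v\ne u}g_{uv}$ for $u\ge1$. Put $g=g_{13}$, $A_1'=A_1/g$, $A_3'=A_3/g$ and $Z'=\Gamma K_1K_2K_3K_4/(A_1'A_3')$. The last three numbers are odd and pairwise coprime. Choose $\zeta$ with

$$\zeta\equiv A_1' \pmod{A_1'^{\,2}},\qquad \zeta+1\equiv A_3'\pmod{A_3'^{\,2}},\qquad \zeta\equiv1\pmod{Z'}.$$

Take it so large that $G_1=\zeta/A_1'$ and $G_3=(\zeta+1)/A_3'$ are at least $1000Y$. These two numbers are coprime to each other and to $A_1'A_3'Z'$.

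Next define $G_0,G_2,G_4$ in turn. Each equals $4Z^2+1$, where $Z$ is the product of all the $g_e$, all the $K_u$, and the $G_v$ chosen before it. Now all the numbers $g_e$, $K_u$, $G_v$ are pairwise coprime. Set

$$l_u=A_uG_u\quad(0\le u\le4),\qquad l_u'=K_u\prod_{v\ne u}G_v\quad(1\le u\le4).$$

Write $l=l_1$. Then $l\ge1000Y$ and $l_3=l+g$, where $g\le K/100$. Each of the other seven distances exceeds $4l^2$.

Let $P$ be the product of the nine distances, and put $R=100Y$. Finally, let $\psi_u$ be the least integer that is at least $10uY$ and congruent to $r_u+\Lambda$ modulo $K_u$.

### 4.2. The jobs

| Job | Type | Length | Distance | First starting time |
|---|---|---|---|---|
| $0$ | rigid | $\Lambda$ | $l_0$ | $r_0$ |
| $u=1,\dots,4$ | flexible | $\Lambda$ | $l_u$ | $r_u+K_uc_u^-$ |
| wall $u=1,\dots,4$ | rigid | $K_u-\Lambda$ | $l_u'$ | $\psi_u$ |
| clock | rigid | $l-(2w+1)K$ | $RP+K$ | $l+Kw+K/2$ |

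Some starting times are negative. Translating the finished instance by $2Y$ repairs this, and we ignore the translation.

An offset of job $u\in\{1,\dots,4\}$ is *in range* if it lies in $[r_u+K_uc_u^-,\ r_u+K_u(c_u^++1))$. Such an offset has absolute value at most $2Y$. So, with offsets in range, every operation other than those of the clock lies within $50Y$ of its nominal time.

**Lemma 3.** *Repeat the nine jobs other than the clock forever in both directions. Give the rigid jobs the offsets in the table, and give the flexible jobs constant offsets $X_u$ in range. Then no operations overlap if and only if $X_u=r_u+K_uc_u$ for an admissible vector $c$.*

**Proof.** Relative to their nominal times, the operations of jobs $0,\dots,4$ lie in $[-2Y,3Y)$, and those of wall $u$ lie in $[10uY,10uY+5Y)$. The distances of wall $u$ and job $v\ne u$ are multiples of $G_v$. The distances of any two walls are multiples of $G_0$. As every $G_v$ is at least $1000Y$, these pairs never overlap.

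Job $u$ and wall $u$ have $\gcd(l_u,l_u')=K_u$, which is the sum of their lengths. By (5), they avoid each other exactly when $X_u=r_u+K_uc_u$ for an integer $c_u$. Being in range then means $c_u^-\le c_u\le c_u^+$.

It remains to treat a pair $e=\{u,v\}$ of jobs with $0\le u<v\le4$. Here $\gcd(l_u,l_v)=g_e$. Write

$$a_{uv}c_u+a_{vu}c_v+\gamma_e=Mq+f,\qquad 0\le f<M.$$

Then $|q|\le2C+2\le4Q$. Since $MD_e\equiv-1\pmod{g_e}$, our choice of residues gives

$$(X_u-X_v-\Lambda)\bmod g_e=D_ef+D_e/2-q.$$

By (6) and $D_e\ge200Q$, this is at most $g_e-2\Lambda$ if and only if $f\le\rho_e$. So (5) is equivalent to (2). □

### 4.3. Schedules and paths

Give the clock the operations $k=0,\dots,N$. Its operation $k$ occupies the interval

$$kRP+\big[\,l+K(k+w)+K/2,\ \ 2l+K(k-w)-K/2\,\big). \tag{8}$$

Assume that the last nominal time of every other job exceeds $NRP+3l$. Call a schedule *regular* if no operations overlap, the rigid jobs have the constant offsets in the table, and the flexible jobs have nondecreasing offsets in range.

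**Lemma 4.** *If there is a strict path, there is a regular schedule in which each flexible job $u$ has first offset $r_u+K_uc_u^-$ and last offset $r_u+K_uc_u^+$. If there is a regular schedule, there is a loose path.*

**Proof.** Among the nine jobs other than the clock, only jobs 1 and 3 have nominal times strictly between $kRP$ and $kRP+4l$. Let $u\in\{1,3\}$, and suppose that its offset is $r_u+K_uc_u$. Using (7), (8) and $\Lambda,g\le K/100$, we obtain two facts.

(i) The operation with nominal time $kRP+l_u$ ends by the start of clock operation $k$ if and only if $c_u\le k+w$.

(ii) The operation with nominal time $kRP+2l_u$ starts at or after the end of clock operation $k$ if and only if $c_u\ge k-w$.

Given a strict path, cut the time axis at the instants $kRP+5l/2$, for $0\le k<N$. Number the pieces $0,\dots,N$. A flexible operation whose nominal time is in piece $k$ receives the offset $r_u+K_uc_u(k)$.

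No nominal time of the nine jobs is within $l/3$ of a cut, so each of their operations stays in its piece. Within a piece, these jobs do not overlap, by Lemma 3. The clock avoids them by (i) and (ii). The schedule is thus regular and has the stated first and last offsets.

Now take a regular schedule. Divide the nominal times into blocks $[iP,(i+1)P)$, and fix $k$ with $0\le k<N$. The blocks with $kR<i<(k+1)R$ contain more than $16Y$ disjoint triples of consecutive blocks. Each flexible offset increases at most $4Y$ times in the whole schedule. So on one of these triples all four offsets are constant.

These constant offsets give no overlap when the nine jobs are repeated forever. Indeed, an overlap could be shifted by a multiple of $P$ so that one of its operations belongs to the middle block. The other would then belong to the triple, and the overlap would occur in the schedule. By Lemma 3, the offsets define an admissible vector $c(k)$. These vectors are nondecreasing in $k$.

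Finally, let $u\in\{1,3\}$. Its offsets have absolute value at most $2Y$, and $l\ge1000Y$. Hence its operation with nominal time $kRP+2l_u$ cannot precede clock operation $k$, and must follow it. The offset on the chosen triple is at least as large, so (ii) gives $c_u(k)\ge k-w$.

Likewise, its operation with nominal time $(k+1)RP+l_u$ must precede clock operation $k+1$. The offset on the triple is no larger, so (i) gives $c_u(k)\le k+w+1$. We have found a loose path. □

**Theorem 1.** *Deciding whether a schedule of zero penalty exists is PSPACE-complete for instances with ten jobs, data in binary, $\alpha_i=1$ and $\beta_i\in\{0,1\}$.*

**Proof.** Membership was shown in Section 1. For hardness, it remains to choose the numbers of operations and a horizon that keeps the offsets in range.

For $u=1,\dots,4$, let $y_u$ be the least multiple of $\Gamma$ with $y_u\ge r_u+K_uc_u^+$. Since $\Gamma<K_u$, the offset $y_u$ is in range. The four congruences

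$$h-\Lambda\equiv y_u\pmod{l_u}$$

are compatible, because each $\gcd(l_u,l_v)$ divides $\Gamma$, and hence divides $y_u-y_v$. Compute a solution with $(N+2)RP\le h<(N+2)RP+P$, and put $n(u)=(h-\Lambda-y_u)/l_u$. Let job 0 and the walls have last nominal time $(N+1)RP$.

Flexible job $u$ ends by $h$ exactly when its last offset is at most $y_u$. So every schedule of zero penalty is regular. Also, the schedule built from a strict path in Lemma 4 fits in the horizon and has zero penalty. By Lemmas 1, 2 and 4, a schedule of zero penalty exists if and only if the answer to the NOR network instance is yes. □

## 5. Consequences for formulations and lower bounds

In this section, "polynomial" refers to the binary length of the instance.

**Corollary 1.** *Consider instances with ten jobs.*

*(a) Unless NP = PSPACE, no polynomial-time algorithm transforms each instance into a mixed-integer linear program with the same optimal value.*

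*(b) Unless NP = PSPACE, the statement "no schedule has zero penalty" does not always have a polynomial-size certificate checkable in polynomial time.*

*(c) Unless P = PSPACE, no polynomial-time algorithm approximates the optimal value within any finite factor. For every constant $d$, it is PSPACE-hard to approximate it within a factor $h^d$ even if all weights are positive.*

**Proof.** Feasibility of mixed-integer linear programs is in NP, so (a) follows from Theorem 1. Part (b) follows because PSPACE is closed under complement. The first claim of (c) holds because a finite factor distinguishes zero from a positive value.

For the second claim, let $d$ be a positive integer. In the instance of Theorem 1, replace every weight 1 by $h^{d+1}$ and every weight 0 by 1. A yes-instance now has a schedule of penalty at most $16Y<h$. In a no-instance, every schedule pays one of the large weights. □

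Part (b) covers, for example, branch-and-bound or branch-and-price proofs of polynomial size whose steps can be checked in polynomial time.

## 6. Identical penalty functions

The proof of Theorem 1 uses two kinds of job. Ten further jobs, each with a single operation, remove this distinction.

**Theorem 2.** *Let the data be written in binary.*

*(a) Fix rational numbers $\alpha>0$ and $\beta\ge0$. For twenty jobs, all with weights $\alpha$ and $\beta$, deciding whether the penalty can be at most a given bound is PSPACE-complete.*

*(b) Consider twenty chains of identical operations. Each has a release date and one minimum delay, which applies between all its consecutive operations. Deciding whether they can be completed on one machine by a given time is PSPACE-complete.*

**Proof.** Membership follows as in Section 1. For hardness, use the ten jobs of Section 4.2, with $\zeta$ so large that $l\ge1000(1+\beta/\alpha)Y$. For (b), take $\alpha=1$ and $\beta=0$. We first end the jobs at well separated times.

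Put $i=\lfloor l/(2g)\rfloor$ and $t^*=NRP+il+\lfloor3l/4\rfloor$. Give the clock one more operation, numbered $N+1$. Let each other job end with its first operation whose nominal time exceeds $t^*$. Measured from $NRP$, these last nominal times are:

- $(i+1)l$ for job 1;
- $(i+1)l_3$ for job 3, which is within $g$ of $(i+3/2)l$;
- the job's own distance, for each of the other seven jobs.

These seven distances exceed $4l^2$. They also differ pairwise by more than $l$. Indeed, those of walls 1 and 3 are distinct multiples of $G_0$. Any other two contain different subsets of the factors $G_0,G_2,G_4$, and so differ by a factor of at least 4. The last clock operation comes after all of these.

Renumber the ten jobs $j=1,\dots,10$ in the order of their last operations. Let $s_j=S_{j0}+n(j)l_j$ be the start of the last operation if job $j$ is never delayed. Define a target $d_j$ for this start. For a rigid job, $d_j=s_j$. For a flexible job, $d_j$ corresponds to the offset $r_u+K_uc_u^+$. Put $\Phi=\sum_j(d_j-s_j)$, so that $\Phi\le16Y$.

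Call $[d_j,d_j+p_j)$ *hole* $j$, and let $h$ be the end of hole 10. Add ten single operations that fill $[t^*,h)$ except for the holes. By the spacing above, $s_j$ lies more than $l/10$ after the end of hole $j-1$, or after $t^*$ if $j=1$.

If there is a strict path, the schedule of Lemma 4, with the extra clock operation, puts the last operations in their holes. All other operations of the ten jobs end before $t^*$. No distance is too short, and the penalty is $\beta\Phi$. This gives one direction of both (a) and (b).

For the converse in (a), take a schedule with $F(S)\le\beta\Phi$. Let $E$ be the total amount by which its distances fall short of the ideal ones. Then

$$F(S)=\beta\sum_j(S_{j,n(j)}-s_j)+(\alpha+\beta)E,\qquad \alpha E\le F(S).$$

Hence $E\le16\beta Y/\alpha<l/10$. The last operation of job $j$ starts no earlier than $s_j-E$, so it lies in hole $j$ or a later hole. Going from $j=10$ down to $j=1$, we see that it fills hole $j$ exactly. Thus $F(S)=\beta\Phi+(\alpha+\beta)E$, and $E=0$.

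So all offsets are nondecreasing, and they end at their targets. Without the extra clock operation, the ten jobs form a regular schedule. Lemmas 2 and 4 give $x_T=x^*$.

For the converse in (b), regard the first starting times as release dates and $l_j-p_j$ as the minimum delays. Consider the last operations of the jobs after $j$, together with the single operations released at or after the end of hole $j$. None can start before that hole ends, and their total length equals the time remaining until $h$. Hence job $j$ must end by $d_j+p_j$. The formerly rigid jobs have no slack, and the offsets of the other four are in range. The ten jobs again give a regular schedule. □

## 7. Conclusions and perspectives

With data in binary, the chain scheduling problem is PSPACE-complete for ten jobs, a number within the range of the real life instances of [1]. Unless NP = PSPACE, the dependence of exact formulations on the horizon cannot in general be reduced to a polynomial in its logarithm. This supports the use of pseudo-polynomial methods such as time indexed formulations, even when the number of tasks is small.

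The reduction uses only the exclusion of overlaps and lower bounds on the distances within a chain, together with starting times and a horizon. Greatest common divisors of the distances supply the arithmetic. Because a job can be delayed but cannot recover the delay, its offset supplies the memory.

We do not know the least number of jobs for which the problem is hard. The proof also uses very long operations and given first starting times. It therefore does not cover unit processing times or the cyclic variant described in [1].

## References

[1] Ph. Baptiste, R. Sadykov (2010), Time-indexed formulations for scheduling chains on a single machine: an application to airborne radars, *European Journal of Operational Research* 203:476–483.

[2] H.L. Bodlaender, M. van der Wegen (2020), Parameterized complexity of scheduling chains of jobs with delays, arXiv:2007.09023.

[3] N. Brauner, Y. Crama, A. Grigoriev, J. van de Klundert (2005), A framework for the complexity of high-multiplicity scheduling problems, *Journal of Combinatorial Optimization* 9:313–323.

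[4] A. Draghici, C. Haase, A. Ryzhikov (2023), Reachability in fixed VASS: expressiveness and lower bounds, arXiv:2310.16740.

[5] D. Fotakis, S. Kanellopoulos, G. Mitropoulos, A. Pagourtzis, C. Papadimitriou, C. Pergaminelis, T. Tolias (2026), Pinwheel scheduling is PSPACE-complete, arXiv:2611.34869.

[6] M.R. Garey, R.E. Tarjan, G.T. Wilfong (1988), One-processor scheduling with symmetric earliness and tardiness penalties, *Mathematics of Operations Research* 13:330–348.

[7] M.X. Goemans, T. Rothvoss (2020), Polynomiality for bin packing with a constant number of item types, *Journal of the ACM* 67(6), article 38.

[8] N. Joshi, G. Vardi, A. Block, S. Goel, Z. Li, T. Misiakiewicz, N. Srebro (2025), A theory of learning with autoregressive chain of thought, *Proceedings of COLT 2025*.

[9] J. Korst, E. Aarts, J.K. Lenstra, J. Wessels (1991), Periodic multiprocessor scheduling, *Proceedings of PARLE '91*, LNCS 505:166–178.

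[10] K.L. Manders, L. Adleman (1978), NP-complete decision problems for binary quadratics, *Journal of Computer and System Sciences* 16:168–184.

[11] D. Nguyen, I. Pak (2017), Short Presburger arithmetic is hard, *Proceedings of FOCS 2017*.

[12] W.J. Savitch (1970), Relationships between nondeterministic and deterministic tape complexities, *Journal of Computer and System Sciences* 4:177–192.

[13] E.D. Wikum, D.C. Llewellyn, G.L. Nemhauser (1994), One-machine generalized precedence constrained scheduling problems, *Operations Research Letters* 16:87–99.

[14] E. Winter, Ph. Baptiste (2007), On scheduling a multifunction radar, *Aerospace Science and Technology* 11(4):289–294.
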